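# Robust GAN Training against Adaptive Dishonest Discriminators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generator sees the data only through its discriminator. We ask whether it can still learn when an omniscient adversary chooses $k$ training rounds and replaces the feedback in them. For every discriminator class, we give a black-box transformation that makes training robust. It takes a generator that converges in $L$ rounds with honest but crudely optimized discriminators. It returns one that needs $(3+\delta)k+O_\delta(L)$ rounds with near-optimal discriminators under attack, and loses only a factor $O(1/\delta)$ in accuracy. The constant 3 becomes 2 if the discriminator reports its objective value, and randomly timed corruption is tolerated at every rate below $1/2$. These constants are optimal and do not depend on the dimension. We also show that the classes that can be trained robustly are exactly those that can be trained at all. Finally, for discriminators that only guarantee an advantage $\epsilon$, the round complexity jumps from polynomial to exponential exactly at corruption rate $\epsilon$.

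## 1 Introduction

In a generative adversarial network (GAN) [1], all information about the data reaches the generator as discriminator feedback. Xu, Li and Jegelka [2] asked what happens when this feedback is dishonest. They showed that the logarithmic loss fails under arbitrarily rare perturbations, whereas symmetric losses keep the data distribution as their minimizer if the feedback is honest with probability above $1/2$. Their theorems locate the minimizer of an averaged objective. They assume a fixed distribution of perturbations and a discriminator that is optimal among all functions, and they leave a theory that includes the training algorithm as an open direction.

We develop such a theory for generators that work in the space of distributions. The discriminator class is arbitrary, and the discriminator is only approximately optimized. The adversary knows the data and the algorithm, and chooses both when to interfere and what to send.

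The usual defenses are inadequate here. Repeating each round $2k+1$ times multiplies the training time by $k$, and honest answers need not even agree with each other. Regret bounds leave an error of order $k/T$ after $T$ rounds, because a lie told far from the data outweighs many true answers given close to it. Voting over separating hyperplanes relies on a deep point of a weighted set, and in $\mathbb R^m$ the best depth can be $1/(m+1)$.

**Contributions.** (1) We make training robust at an additive cost of about three rounds per lie, or two if objective values are reported. Thus the error can be made arbitrarily small although a constant fraction of the rounds is corrupted. (2) We prove matching lower bounds. (3) We characterize the classes that admit robust training. (4) On finite domains, we give a variant that uses only convex programming and pays about five rounds per lie. (5) We prove a sharp phase transition for weakly optimized discriminators.

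**Further Related Work.** Honest training as a sequential game underlies private data release [3]. Bousquet, Livni and Moran [4] characterized it for Boolean classes by the Littlestone dimension. Their game is the closest to ours, but it has no corrupted answers.

Search with lies goes back to Rényi, Ulam and Berlekamp, and the thresholds $1/3$ and $1/2$ are classical for yes/no questions [5, 6]. Our lower bound of $3k$ is Berlekamp's argument. Weighted medians extend noisy search to finite graphs [7, 8], where an answer is an edge leading towards the target. A discriminator instead supplies a linear functional, which need not determine such a step. In corrupted contextual search [9], the direction is revealed before the learner acts. We borrow a mass-preserving linear weight update from that work. For inverse optimization with a corrupted oracle, Cai et al. [10] bound the cumulative loss in terms of the dimension and the corruption.

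Splitting a learner into weighted copies is a known way to handle label noise [11, 12]. Our query point is a version of Weiszfeld's fixed point [13] for general norms. The new step is to combine these with copies that also correct their own distance from the query. This makes a lie and a true answer count equally at all scales, without any covering number. Our characterization uses the trees of James and Enflo [14, 15].

## 2 Failure of Symmetric Losses for a Simple Adversary

A symmetric loss alone does not suffice once the discriminator is restricted. Consider a Dirac-GAN [16] with data $\delta_0$, generator $\delta_\theta$ for $\theta\in[0,1]$, and discriminators $x\mapsto(1+wx)/2$ for $|w|\le1$. Use the linear loss $y\mapsto y-1/2$, which belongs to the robust family of [2]. The optimal discriminator has $w=-1$. If a perturbation $\psi:[0,1]\to[0,1]$ is applied to its output with probability $p$, the generator minimizes
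$$V(\theta)=(1-p)\tfrac\theta2+p\left[\psi(\tfrac12)-\psi(\tfrac{1-\theta}2)\right].$$

**Lemma 1.** *For every $p\in(0,1/2)$ there is a smooth $\psi$ such that every minimizer of $V$ satisfies $\theta>p/2$.*

Indeed, let $\psi=0$ on $[\frac12-\frac p4,1]$ and $\psi(\frac12-\frac p2)=1$. Then $V\ge0$ on $[0,p/2]$, while $V(p)<0$. We therefore look for robustness in the way the generator processes its feedback.

## 3 GAN Training with Dishonest Discriminators

### 3.1 Dishonest Discriminators

Let $\mathcal D$ be a nonempty class of measurable functions $\mathcal X\to[0,1]$, closed under $D\mapsto1-D$. Let $\mathcal P$ be a convex set of distributions that contains the unknown data distribution $P$. Write $D(Q)=\mathbb E_QD$, extended linearly, and
$$d(P,Q)=\sup_{D\in\mathcal D}D(P-Q)\in[0,1].$$
This is a seminorm of $P-Q$. Up to scaling, it covers the symmetric losses of [2], Wasserstein GANs on bounded domains, bounded-kernel discrepancies, and neural network distances.

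In round $t$ the generator proposes $Q_t\in\mathcal P$ and receives a function $D_t\in\mathcal D$. It *attains accuracy $\epsilon$* if its final output is within distance $\epsilon$ of $P$.

**Definition 2 (Honest Answer).** For $\gamma\in(0,1]$ and $\xi\ge0$, an answer $D$ to $Q$ is *$(\gamma,\xi)$-honest* if $D(P-Q)\ge\gamma\,d(P,Q)-\xi$.

The slack $\xi$ absorbs sampling and optimization errors. For example, a discriminator that is optimal for an empirical distribution within $\xi/2$ of $P$ is $(1,\xi)$-honest.

**Definition 3 (Adversary).** In a *corrupted* round the adversary chooses $D_t$ arbitrarily. In a *clean* round $D_t$ is any honest answer. An adversary *with budget $k$* corrupts up to $k$ rounds of its choice. For an adversary *with rate $p$*, an independent coin is tossed after each proposal, and the round is corrupted with probability $p$. Both adversaries know $P$, the algorithm, the history and the current proposal.

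A message outside $\mathcal D$ is visibly corrupted, and the generator may replace it by any member of $\mathcal D$. Hence the mostly honest adversaries of [2], with one perturbation drawn per round, are a special case with rate $p<1/2$. All guarantees below hold for every $P\in\mathcal P$ and every legal choice of answers.

### 3.2 Training without an Adversary

**Definition 4 (Mistake Bound).** A *base generator* is a map $Z$ from finite sequences in $\mathcal D$ to $\mathcal P$. Given a target $P$, we say that $D$ *corrects* $Q$ at level $(\kappa,\xi)$ if
$$D(P-Q)>\max\{\xi,\ \kappa\,d(P,Q)\}.$$
The base generator has *mistake bound $L\ge1$* at this level if, for every $P\in\mathcal P$, every sequence in which each $D_i$ corrects $Z(D_1,\dots,D_{i-1})$ has length at most $L$.

Suppose that a deterministic generator, given $(\kappa,0)$-honest answers, always proposes a distribution within $\xi$ of $P$ in its first $L$ rounds. Then it has mistake bound $L$. The following standard examples apply when $\mathcal P$ contains all distributions.

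- On a finite domain, multiplicative weights gives $L=O(\xi^{-2}\log|\mathcal X|)$ for every class and every $\kappa\ge0$ [3].
- For 1-Lipschitz discriminators on a set of diameter one in $\mathbb R^m$, rounding to a net gives $L=O(m\xi^{-2}\log(2/\xi))$.
- A Boolean class of dual Littlestone dimension $\ell^*$ has $L=O(\ell^*\xi^{-2}\log(\ell^*/\xi))$ [4].

Definition 4 asks the base generator to cope with crude discriminators. For finite classes, this requirement costs only a factor of order $\kappa^{-1}\log|\mathcal D|$.

**Lemma 5.** *Let $|\mathcal D|\le2^W$, $T_0\ge1$ and $\kappa,\xi\in(0,1]$. Suppose that a deterministic generator attains accuracy $\xi/2$ in $T_0$ rounds when given exactly optimal discriminators. Then some base generator has mistake bound $3WT_0/\kappa$ at level $(\kappa,\xi)$.*

## 4 Robustness against Adaptive Adversaries

Throughout, $\gamma,\delta,\xi\in(0,1]$, clean answers are $(\gamma,\xi)$-honest, and $O(\cdot)$ hides only absolute constants. Our main result is the following.

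**Theorem 6.** *Suppose that some base generator has mistake bound $L$ at level $(\gamma\delta/96,\xi)$. Let the adversary have a known budget $k$.*

*(a) A deterministic generator attains accuracy $408\,\xi/(\gamma^2\delta)$ within*
$$\frac32\Big(1+\frac1\gamma\Big)(1+\delta)\,k+O\Big(\frac{L}{\gamma^2\delta}\log\frac2{\gamma\delta}\Big)$$
*rounds. For $\gamma=1$, the leading term is $3(1+\delta)k$.*

*(b) Let $\gamma=1$, and suppose that each answer includes a number $v_t$, with $|v_t-d(P,Q_t)|\le\xi$ in clean rounds and $v_t$ arbitrary otherwise. Then $2(1+\delta)k+O(L\delta^{-1}\log(2/\delta))$ rounds suffice for the same accuracy.*

**Theorem 7.** *Let the adversary have rate $p<\gamma/(1+\gamma)$, and put $\mu=\gamma(1-p)-p$. Suppose that some base generator has mistake bound $L$ at level $(\mu/192,\xi)$. For every $\beta\in(0,1)$, a generator attains accuracy $144\,\xi/\mu$ with probability at least $1-\beta$ within*
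$$O\big(\mu^{-2}(L\log(2/\mu)+\log(1/\beta))\big)$$
*rounds. For $\gamma=1$, this covers every $p<1/2$.*

Both theorems use the following procedure.

**Balanced training.** Fix $0<\eta\le\min\{\gamma,1/2\}$ and put $\rho=4\xi/\eta$. Maintain finitely many copies $e$ of the base generator. Each has its own input sequence, its output $Z_e$, and a weight $w_e>0$. Start with one copy, with empty input and weight one. In round $t$:

1. Propose a mixture $Q_t$ of the $Z_e$ that satisfies
$$\sum_e w_e\,\frac{Z_e-Q_t}{\max\{d(Z_e,Q_t),\rho\}}=0.\tag{4.1}$$
2. Receive $D_t$, and give each copy the score
$$g_e=\frac{D_t(Z_e-Q_t)}{\max\{d(Z_e,Q_t),\rho\}}\in[-1,1].$$
3. For each copy, choose $U_e\in\mathcal D$ with $U_e(Q_t-Z_e)\ge d(Z_e,Q_t)-\xi$. This compares two known distributions and needs no feedback.
4. Multiply $w_e$ by $1+\eta g_e$ and split the copy into three children. One appends $D_t$ to its input and one appends $U_e$. Each of these receives a fraction $\eta^2/4$ of the weight. The third, *idle* child keeps its input and receives the rest.

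**Lemma 8.** *Equation (4.1) always has a solution. Suppose that the base generator has mistake bound $L$ at level $(\eta/16,\xi)$. Put*
$$s_t=\min\{1,d(P,Q_t)/\rho\},\qquad\Lambda=3L\eta^{-1}\ln(2/\eta).$$
*Then, after any number $n$ of rounds and for any pattern of corruption,*
$$\gamma\sum_{t\text{ clean}}s_t-\sum_{t\text{ corrupted}}s_t\le3\eta n+\Lambda.\tag{4.2}$$

*Proof of Theorems 6 and 7 (Sketch):* Take $\gamma=1$ and a proposal far from $P$. A copy located at $P$ scores about $1$ in a clean round and at least $-1$ in a corrupted one. By (4.1), the total weight is conserved. Hence such clean rounds cannot greatly outnumber the lies.

There need not be a copy near $P$, so we follow the line of descendants that accepts only true corrections. It changes at most $L$ times. In all other rounds, the failure of $D_t$ to correct it bounds the numerator of its score from below. The failure of $U_e$ to correct it bounds the denominator from above. This gives (4.2).

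For a random adversary, (4.2) implies that most proposals are close to $P$. For a budget $k$, about $2k$ rounds produce more pairs of close proposals than the adversary has lies left. A knockout tournament of about $k$ further rounds then finds an accurate one. Appendix A contains the full proofs. ∎

The constants cannot be improved.

**Theorem 9.** *The following hold even for randomized generators.*

*(a) Suppose that $\mathcal P$ contains two distributions more than $2\epsilon$ apart. No generator attains accuracy $\epsilon$ with probability above $1/2$ in $2k$ rounds against budget $k$, or in any number of rounds against rate $p\ge1/2$. This remains true if values are reported.*

*(b) For any $m\ge1$, let $\mathcal P$ contain all distributions on $\{0,1\}^m$, and let $\mathcal D=\{x_j,1-x_j:j\le m\}$. Without reported values, no generator attains accuracy $\epsilon<1/4$ with probability above $2/3$ in $3k$ rounds against budget $k$, even if clean answers are exactly optimal.*

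We next determine which classes admit robust training. An *$\epsilon$-tree* is a finite complete binary tree labeled by elements of $\mathcal P$, in which each parent is the average of its two children and siblings are more than $\epsilon$ apart. Let $H(\epsilon)$ be the supremum of the depths of such trees.

**Theorem 10.** *For every pair $(\mathcal D,\mathcal P)$, the following are equivalent.*

1. *For every $\epsilon>0$ there are $\xi>0$, $T$, and a possibly randomized generator that attains accuracy $\epsilon$ with probability at least $2/3$ in $T$ rounds, given $(1,\xi)$-honest answers.*
2. *$H(\epsilon)<\infty$ for every $\epsilon>0$.*
3. *For every $\epsilon>0$, some base generator has a finite mistake bound at level $(0,\epsilon)$.*
4. *For every $p<1/3$, statement 1 holds against an adversary with budget $\lfloor pT\rfloor$.*
5. *For every $p<1/2$, statement 1 holds against an adversary with rate $p$.*

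In the Boolean setting of [4], statement 3 is equivalent to finite Littlestone dimension. That dimension therefore characterizes robust training as well.

## 5 Extensions

**A convex algorithm.** Balanced training keeps exponentially many copies and solves a fixed-point problem, so Theorems 6 and 7 bound only the number of rounds. On finite domains, both costs can be avoided at the price of a larger constant.

**Theorem 11.** *Let $2\le|\mathcal X|<\infty$, let $\mathcal P$ contain all distributions, and let $\gamma=1$. Against budget $k$, a deterministic generator attains accuracy $68\,\xi/\delta$ within $5(1+\delta)k+O(\xi^{-3}\log|\mathcal X|)$ rounds. Each proposal is either the midpoint of two stored distributions or the maximizer of an entropy-regularized linear function over a $d$-ball.*

For finite $\mathcal D$, this maximization is a convex program over the simplex on $\mathcal X$ with $|\mathcal D|$ further linear constraints.

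**Weak discriminators.** The tolerated rate in Theorem 7 decreases with the quality of the discriminator. This is unavoidable, and in the model of [4] we can locate the threshold exactly. Fix $\epsilon\in(0,1/2)$. A clean *$\epsilon$-weak* answer is WIN if $d(P,Q)\le\epsilon$, and otherwise any $D$ with $D(P-Q)>\epsilon$. A corrupted answer may also be WIN.

**Theorem 12.** *Consider $\epsilon$-weak answers and an adversary with rate $p$. Put $\Delta=|p-\epsilon|$.*

*(a) Let $p<\epsilon$, and let $L$ be a mistake bound at level $(0,\Delta/4)$. Then a generator attains accuracy $\epsilon$ with probability at least $0.9$ in $O(L\Delta^{-4}\log^2(L/\Delta))$ rounds.*

*(b) Let $\epsilon<p<1/2$. For every integer $m\ge6/\Delta$, there is a class of $2m$ Boolean functions on at most $2^m$ points for which no $T$-round generator attains accuracy $\epsilon$ with probability above $(T+1)e^{-\Delta^3m/6}$.*

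The class in (b) has mistake bound $O(m/\xi^2)$ at every level $(0,\xi)$, so the transition is from polynomial to exponential. The answers used in its proof are also $(\epsilon,0)$-honest. Hence the threshold $\gamma/(1+\gamma)$ in Theorem 7 cannot be raised beyond $\min\{\gamma,1/2\}$.

## 6 Conclusion

Whenever a discriminator class can teach a generator through near-optimal answers, it can also do so when a constant fraction of those answers is replaced adaptively. The guaranteed fraction depends on how well the discriminator is optimized, and not on the dimension. Three questions remain open: whether the optimal constants can be reached in polynomial time, where the exact threshold lies for $\gamma<1$, and whether gradient steps on the weights of a fixed network can achieve comparable guarantees.

# Supplementary Material

## A Proofs

### A.1 Proof of Lemma 8

*Existence of the proposal.* For a probability vector $\lambda$ on the copies, put $Q_\lambda=\sum_e\lambda_eZ_e$. Map $\lambda$ to the probability vector proportional to $w_e/\max\{d(Z_e,Q_\lambda),\rho\}$. This map is continuous, so it has a fixed point by Brouwer's theorem. At a fixed point, the identity $\sum_e\lambda_e(Z_e-Q_\lambda)=0$ is (4.1). Applying $D_t$ gives $\sum_ew_eg_e=0$.

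*The reference line.* For the analysis, follow one line of descendants. From its current copy $e$, pass to the $D_t$-child if $D_t$ corrects $Z_e$. Otherwise pass to the $U_e$-child if $U_e$ corrects $Z_e$. Otherwise pass to the idle child, and call the round idle. The input along this line consists of corrections, so at most $L$ rounds are not idle. Let $g_t$ be the score of this line in round $t$.

**Fact 1.** *Suppose that step 4 uses any scores in $[-1,1]$ with $\sum_ew_eg_e\le0$. If $y_t\le1$ in all rounds and $y_t\le g_t$ in idle rounds, then $\sum_{t\le n}y_t\le2\eta n+\Lambda$.*

*Proof of Fact 1.* The total weight never exceeds one. Take the logarithm of the final weight of the reference line, and use $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. This gives
$$0\ge L\ln\frac{\eta^2}4+n\ln\Big(1-\frac{\eta^2}2\Big)+\sum_t\ln(1+\eta g_t)\ge-2L\ln\frac2\eta-2\eta^2n+\eta\sum_tg_t.$$
Finally, $\sum_ty_t\le\sum_tg_t+2L$ and $2\le\eta^{-1}\ln(2/\eta)$.

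**Fact 2.** *In an idle round, $g_t\ge-s_t-\eta$. If the round is also clean, then $g_t\ge\gamma s_t-\eta$.*

*Proof of Fact 2.* Drop the indices, and put
$$r=d(P,Q),\quad z=d(Z,Q),\quad R=\max\{r,\rho\},\quad\tau=\max\{\xi,\tfrac\eta{16}d(P,Z)\}.$$
Thus $s=r/R$. Since the round is idle, $D(P-Z)\le\tau$ and $U(P-Z)\le\tau$. The choice of $U$ gives
$$z\le U(Q-P)+U(P-Z)+\xi\le r+2\tau.$$
If $\tau=\xi$, then $\tau=\eta\rho/4$. Otherwise $\tau\le\frac\eta{16}(r+z)\le\frac\eta8(r+\tau)$, so $\tau\le\eta r/4$. In both cases,
$$\tau\le\eta R/4,\qquad z\le r+\eta R/2,\qquad\max\{z,\rho\}\le(1+\eta/2)R.$$

If $r\ge\rho$, then $g\ge-1=-s$. If $r<\rho$, then $g\ge-z/\rho\ge-s-\eta/2$. This proves the first claim.

In a clean round, put $x=\gamma s-\eta/2\le1$. Then
$$D(Z-Q)=D(P-Q)-D(P-Z)\ge\gamma r-\xi-\tau\ge xR.$$
If $x\ge0$, we obtain $g\ge x/(1+\eta/2)\ge x-\eta/2$. If $x<0$, then $s<1$ because $\eta\le\gamma$. Hence $R=\rho\le\max\{z,\rho\}$, and $g\ge x$. This proves the second claim.

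To obtain (4.2), apply Fact 1 with $y_t=\gamma s_t-\eta$ in clean rounds and $y_t=-s_t-\eta$ in corrupted rounds. ∎

### A.2 Two Selection Rules

**Majority rule** [17]. Suppose that more than half of a list lies within $r$ of $P$. Output an entry that is within $2r$ of more than half of the list. Such an entry exists. It is within $3r$ of $P$, because two majorities intersect.

**Knockout rule.** Let $\xi\le\rho$. Call an entry of a list *good* if it is within $3\rho$ of $P$. Suppose that there are more good entries, counted with multiplicity, than the adversary's remaining budget.

While two entries $A,A'$ are more than $14\rho/\gamma$ apart, propose $Q=(A+A')/2$. Delete $A'$ if the answer satisfies $D(A-Q)>0$, and delete $A$ otherwise. At the end, output any remaining entry.

If $A$ is good and the round is clean, then
$$D(A-Q)\ge D(P-Q)-3\rho>\gamma(7\rho/\gamma-3\rho)-\xi-3\rho\ge0.$$
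The same holds for $A'$, and $D(A'-Q)=-D(A-Q)$. So a good entry can be deleted only in a corrupted round, and at least one survives. The output is therefore within $3\rho+14\rho/\gamma\le17\rho/\gamma$ of $P$. The number of rounds is less than the length of the list.

### A.3 Proof of Theorem 6

Take $\eta=\gamma\delta/6$, and note that $(1+\delta)(1-\delta/2)\ge1$.

(a) Put $c=1+1/\gamma\ge2$, and run balanced training for
$$n=\lceil(1+\delta)(ck+\Lambda/\gamma+2)\rceil$$
rounds. Suppose that $k_1$ of them are corrupted, and that $a$ of them are *close*, meaning $d(P,Q_t)<\rho$. At least $n-k_1-a$ clean rounds have $s_t=1$. By (4.2), $\gamma(n-k_1-a)-k_1\le3\eta n+\Lambda$. Therefore
$$a\ge(1-\delta/2)n-ck_1-\Lambda/\gamma\ge2(k-k_1)+2.$$

Choose a maximal family of disjoint pairs of rounds whose proposals are within $2\rho$ of each other. At most one close round is unpaired. Hence at least $(a-1)/2>k-k_1$ pairs contain a close round, and both proposals of such a pair are good.

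List one proposal from each pair, and apply the knockout rule. The total number of rounds is at most $3n/2$, and the accuracy is $17\rho/\gamma=408\,\xi/(\gamma^2\delta)$.

(b) Play $T=\lceil(1+\delta)(2k+\Lambda+1)\rceil$ rounds. Flag a round if $v_t\le\rho+\xi$, and in that case leave the state of balanced training unchanged. Let $k_f$ and $k_u$ count the flagged and unflagged corrupted rounds.

Every clean unflagged round has $s_t=1$. By (4.2), applied to the unflagged rounds, there are at most $k_u+3\eta T+\Lambda$ such rounds. The number of clean flagged rounds is thus at least
$$(1-\delta/2)T-\Lambda-2k_u-k_f>k_f.$$
Their proposals are within $\rho+2\xi\le2\rho$ of $P$. The majority rule on the flagged proposals attains accuracy $6\rho=144\,\xi/\delta$. ∎

### A.4 Proof of Theorem 7

Run balanced training with $\eta=\mu/12$. Let $Y_t=\gamma s_t$ in a clean round and $Y_t=-s_t$ in a corrupted one. The coin is tossed after $Q_t$ is fixed, so $Y_t\in[-1,1]$ has conditional mean $\mu s_t$. By the Azuma–Hoeffding inequality and (4.2), with probability at least $1-\beta$,
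$$\mu\sum_{t\le n}s_t\le\mu n/4+\Lambda+\sqrt{2n\ln(1/\beta)}.$$
For $n>\max\{8\Lambda/\mu,\ 128\mu^{-2}\ln(1/\beta)\}$, this gives $\sum_ts_t<n/2$. More than half of the proposals are then within $\rho$ of $P$. The majority rule attains accuracy $3\rho=144\,\xi/\mu$. ∎

### A.5 Proof of Lemma 5

The possible outputs of the given generator form a $\xi/2$-net of $\mathcal P$ of size $N\le2^{WT_0}$. Keep a set of surviving net points, initially all of them. Propose a solution $Q$ of (4.1) for these points, with equal weights and $\rho=\xi$. After the answer $D$, keep the points whose score is at least $\kappa/3$. If none remain, propose anything.

The scores have mean zero and are at least $-1$, so at most a fraction $1/(1+\kappa/3)$ survives. Suppose that $D$ corrects $Q$, and put $r=d(P,Q)>\xi$. A net point $P'$ within $\xi/2$ of $P$ satisfies
$$D(P'-Q)\ge D(P-Q)/2\ge\kappa r/2,\qquad\max\{d(P',Q),\xi\}\le3r/2.$$
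Hence it survives. The number of corrections is therefore at most $\ln N/\ln(1+\kappa/3)\le4\kappa^{-1}\ln N\le3WT_0/\kappa$. ∎

### A.6 Proof of Theorem 9

(a) Let $P_0,P_1$ be the two distributions. With a budget, answer as for $P_0$ in the first $k$ rounds and as for $P_1$ in the next $k$. With rate $p\ge1/2$, let the adversary answer as for the wrong target with probability $1/(2p)$ in each corrupted round, and as for the true target otherwise. In both cases, the law of the transcript is the same for the two targets. No output is within $\epsilon$ of both.

(b) Take three targets whose coordinate means all equal $a$, for $a\in\{0,\frac12,1\}$. If a proposal has means $q_j$, its distance from target $a$ is $\max\{a-\min_jq_j,\ \max_jq_j-a\}$. So one of two discriminators, determined by the proposal, is optimal for each target. Some answer is therefore optimal for two of the targets.

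Give such an answer and charge one unit to the third target. Once a target has $k+1$ charges, drop it. From then on, charge a remaining target with the fewest charges, and answer optimally for the other. Before any such round $t\le3k$, the two remaining targets have at most $2k-2$ charges in total, so neither ever exceeds $k$.

The final transcript is thus legal for at least two targets, and the output is inaccurate for one of them. For each target, let the adversary follow this strategy for as long as its budget allows. Every choice of the generator's random bits fails on some target. Hence the failure probability is at least $1/3$ for one of the three. ∎

### A.7 Proof of Theorem 10

Statements 4 and 5 imply statement 1 by taking $p=0$. Statement 3 implies statement 5 by Theorem 7. It implies statement 4 by Theorem 6(a): choose $\delta$ with $3(1+\delta)p<1$, then $\xi$ small enough, and then $T$ large enough.

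*Statement 2 implies statement 3.* Let $h(Q)\in\{0,\dots,H(\epsilon)\}$ be the largest depth of an $\epsilon$-tree with root $Q$. Maintain a convex set $K$, initially $\mathcal P$, and propose a maximizer $Z$ of $h$ on $K$. After the answer $D$, replace $K$ by
$$K'=\{Q\in K:D(Q-Z)>\epsilon\}.$$
If this set is empty, propose anything from then on. Along a sequence of corrections, it always contains $P$.

Let $Z'$ maximize $h$ on $K'$. Then $d(Z,Z')>\epsilon$ and $h(Z')\le h(Z)$. Joining two trees of depth $h(Z')$ with roots $Z$ and $Z'$ shows that $h((Z+Z')/2)\ge h(Z')+1$. This midpoint lies in $K$, so $h(Z)\ge h(Z')+1$. There are therefore at most $H(\epsilon)$ corrections.

*Statement 1 implies statement 2.* Suppose that a generator attains accuracy $\epsilon/2$ in $T\ge1$ rounds with slack $\xi$, as in statement 1. Put $B=\lceil14T/\xi\rceil$. We show that $H(\epsilon)<B^T$.

Otherwise, let $M_0,\dots,M_{B^T}$ be the labels on a uniformly random path down an $\epsilon$-tree of depth $B^T$. They form a martingale. Independently, let $[a_0,b_0]=[0,B^T]$, and let $[a_t,b_t]$ be a uniformly random one of the $B$ equal parts of $[a_{t-1},b_{t-1}]$. Then $b_T=a_T+1$. Take the target $P=M_{b_T}$.

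Fix the generator's random bits. Consider an ideal discriminator that chooses $D_t$ as a function of $M_{a_t}$ and $Q_t$, so that
$$D_t(M_{a_t}-Q_t)\ge d(M_{a_t},Q_t)-1/B.$$
Let $\mathcal F_t$ be generated by the intervals up to index $t$ and the path down to level $a_t$. Then $Q_t$ is $\mathcal F_{t-1}$-measurable, $D_t$ is $\mathcal F_t$-measurable, and $\mathbb E[P\mid\mathcal F_t]=M_{a_t}$.

For $j\ge a_{t-1}$, put $\phi_t(j)=\mathbb E[d(M_j,Q_t)\mid\mathcal F_{t-1}]\in[0,1]$. By Jensen's inequality, $\phi_t$ is nondecreasing. The later intervals are independent of the path, and $b_T\le b_t$. Therefore
$$\mathbb E\big[d(P,Q_t)-D_t(P-Q_t)\big]\le\mathbb E\big[\phi_t(b_t)-\phi_t(a_t)\big]+\frac1B\le\frac2B,$$
where the last step telescopes over the $B$ parts. The random variable on the left is nonnegative. By Markov's inequality and a union bound, all $T$ ideal answers are $(1,\xi)$-honest except with probability at most $2T/(B\xi)\le1/7$.

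In the ideal game, the output is $\mathcal F_T$-measurable, while $P$ is a uniformly random child of $M_{a_T}$. The two children are more than $\epsilon$ apart, so the success probability is at most $1/2$.

Let the real discriminator give the ideal answer whenever it is honest, and any honest answer otherwise. The success probability, averaged over these instances and the generator's random bits, is at most $1/2+1/7<2/3$. This is a contradiction. ∎

### A.8 Proof of Theorem 11

We use the standard bound for follow-the-regularized-leader [18, Theorem 2.11]. Let $K$ be a nonempty compact convex set of distributions on $\mathcal X$, and let $Q_t$ maximize
$$\sum_{i<t}D_i(Q)+\sqrt{B/\ln|\mathcal X|}\;\mathrm{Ent}(Q)$$
over $K$, where $\mathrm{Ent}$ is the Shannon entropy. Then $\sum_{t\le B}D_t(P'-Q_t)\le2\sqrt{B\ln|\mathcal X|}$ for every $P'\in K$ and all $D_t:\mathcal X\to[0,1]$.

Put $\rho=4\xi/\delta$. Let $B$ be the least multiple of four with $B\ge4\xi^{-2}\ln|\mathcal X|$, so that this regret is at most $B\xi$. Play blocks of $B$ rounds, starting from any center $C_1$. In block $j$, restart the rule above on $K=\{Q:d(Q,C_j)\le\rho\}$. Let $C_{j+1}$ be the average of the proposals in the block.

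Write $f=d(P,\cdot)$. The segment from $C_j$ to $P$ contains a point $P'\in K$ with $f(P')=f(C_j)-\min\{f(C_j),\rho\}$. In a clean round,
$$D_t(P'-Q_t)=D_t(P-Q_t)-D_t(P-P')\ge f(Q_t)-f(P')-\xi.$$
In any round we have $d(P',Q_t)\le2\rho$, and so $D_t(P'-Q_t)\ge f(Q_t)-f(P')-4\rho$. If the block has $\ell_j$ corrupted rounds, the regret bound and the convexity of $f$ give
$$f(C_{j+1})\le f(C_j)-\min\{f(C_j),\rho\}+\delta\rho/2+4\rho\ell_j/B.$$

Run $J=\lceil(1+\delta)(4k/B+1/\rho+1)\rceil$ blocks. Put $k_1=\sum_j\ell_j$, and let $a$ count the indices $j\le J$ with $f(C_j)<\rho$. Summing the last inequality and using $0\le f\le1$ yields
$$a\ge(1-\delta/2)J-1/\rho-4k_1/B>4(k-k_1)/B.$$
List each of these $J$ centers $B/4$ times. The list has more than $k-k_1$ good entries, so the knockout rule attains accuracy $17\rho=68\,\xi/\delta$. The total number of rounds is at most $5JB/4\le5(1+\delta)k+O(B/\xi)$. ∎

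### A.9 Proof of Theorem 12

(a) Put $\xi=\Delta/4$, $\epsilon'=\epsilon-\xi$ and $\eta=\Delta/8$. Modify balanced training as follows. Let $Q_t$ be the weighted mean of the $Z_e$, treat WIN as an arbitrary member of $\mathcal D$, and use the scores
$$g_e=\mathbf 1[D_t(Z_e-Q_t)\ge\epsilon']-(1-\epsilon').$$
If the indicator equals one for some copy, then $D_t(Q_t)+\epsilon'\le1$. By Markov's inequality, the fraction of the weight on such copies is at most $D_t(Q_t)/(D_t(Q_t)+\epsilon')\le1-\epsilon'$. Hence $\sum_ew_eg_e\le0$, and Fact 1 applies, with corrections taken at level $(0,\xi)$.

Suppose that none of the first $n$ proposals is within $\epsilon$ of $P$, and that $k$ of these rounds are corrupted. In a clean idle round, the reference copy $Z$ has $D_t(Z-Q_t)>\epsilon-\xi$, so it scores $\epsilon'$. It always scores at least $\epsilon'-1$. Fact 1 gives $\epsilon'n-k\le2\eta n+\Lambda$.

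By Hoeffding's inequality, $k\le(p+\Delta/4)n$ except with probability $e^{-\Delta^2n/8}$. On this event we obtain $\Delta n/4\le\Lambda$. So for a suitable $n=O(L\Delta^{-2}\log(1/\Delta))$, some proposal is within $\epsilon$ of $P$ with probability at least $0.95$.

Now resubmit every proposal $O(\Delta^{-2}\log n)$ times, and output one that receives a majority of WIN answers. Since $1/2-p>\Delta$, all these majorities are correct with probability at least $0.95$.

(b) Choose an integer $\ell$ with $\epsilon+\Delta/3\le\ell/m\le\epsilon+\Delta/2$. Let $\mathcal X$ consist of the $\ell$-element subsets of $\{1,\dots,m\}$, and let $\mathcal P$ contain all distributions. Let $\mathcal D$ consist of the functions $F_j(x)=\mathbf 1[j\notin x]$ and their complements. The target is the point mass at a uniformly random $z\in\mathcal X$.

For $Q\in\mathcal P$, put
$$S(Q)=\{j:\Pr\nolimits_{x\sim Q}[j\in x]>\epsilon\},\qquad b(Q)=|S(Q)\cap z|/|S(Q)|.$$
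The inclusion probabilities sum to $\ell$, so $|S(Q)|\ge\ell-\epsilon m\ge\Delta m/3$. For fixed $Q$, the variable $b(Q)$ has mean $\ell/m\le p-\Delta/2$. Hoeffding's inequality for sampling without replacement gives
$$\Pr[b(Q)>p]\le e^{-2(\Delta/2)^2|S(Q)|}\le e^{-\Delta^3m/6}.\tag{A.1}$$

Suppose that $b(Q)\le p$. Then $S(Q)\setminus z$ is nonempty, and each of its elements satisfies $F_j(P-Q)>\epsilon$. In particular, $d(P,Q)>\epsilon$. Let a clean answer be $F_j$ with $j$ uniform in $S(Q)\setminus z$. In a corrupted round, draw $j$ uniformly from $S(Q)\cap z$ with probability $b(Q)/p$, and otherwise answer as in a clean round. Overall, $j$ is uniform in $S(Q)$. When $b(Q)>p$, use any legal answers.

Compare this with an ideal game in which $j$ is always uniform in $S(Q_t)$. The two games can be coupled until the first proposal with $b(Q_t)>p$. Success in the real game therefore requires $b>p$ for one of the $T$ proposals or for the output of the ideal game. These $T+1$ distributions are independent of $z$, so (A.1) and a union bound complete the proof. ∎
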